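# Pattern Classification with Noisy Features: No Fast Rates for Arbitrary Feature Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-class classification of a noise-free pattern when the training features are corrupted by additive noise of known distribution. The posterior probability has Hölder smoothness $s$ and margin exponent $\alpha$, and the features have an arbitrary distribution on the unit ball of $R^d$. The noise has a characteristic function of order $\|\xi\|^{-\gamma}$ without zeros, and a density which has bounded support or is positive with regular tails. For $\gamma>3/2$ we show that the minimax excess risk is at least of order $n^{-(1+\alpha)/(2(1+\alpha+\kappa))}$, where $\kappa=\max\{1,(\gamma+d/2)/s\}$. Thus the rate is always slower than $n^{-1/2}$, and without a margin condition it is at best $n^{-1/4}$. A minimum distance rule attains the bound if $d=1$, or $s\le1$, or $\alpha=0$, or $s\ge\gamma+d/2$, with a logarithmic factor when $s=\gamma+d/2$. Outside these cases the formula can fail: for $d\ge2$, $1<s<\gamma-1$ and any $0<\kappa<\gamma-s$, the lower bound holds with this $\kappa$ once $\alpha$ is large.

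## 1 Introduction

Training data are often recorded less accurately than the patterns to which a classifier is later applied. Old clinical records and measurements from inexpensive sensors are typical examples. Usually little is known about the distribution of the features. It may contain rare subpopulations, or be concentrated near a set of lower dimension.

Pawlak and Siu [1] proposed a deconvolution kernel classifier for noisy training sets. They assumed that the posterior probabilities and the feature density are twice differentiable, and that the characteristic function of the noise decays like $\|\xi\|^{-\gamma}$. They gave the rate $n^{-2/(4+d+2\gamma)}$ for the excess risk and conjectured that optimal rates can be much better. We refer to [2]-[4] for the related density and regression problems.

The usual way to better rates is the margin condition of Mammen and Tsybakov [5]. For noise-free data, Audibert and Tsybakov [6] found the optimal exponent $s(1+\alpha)/(s(2+\alpha)+d)$, with no lower bound on the feature density. It exceeds $1/2$ when $s\alpha>d$, and such rates are called fast.

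The closest earlier work is by Loustau and Marteau [7], see also [8]. For noise with independent coordinates, whose decay exponents add up to $\gamma$, they obtained the exponent $s(1+\alpha)/(s(2+\alpha)+d+2\gamma)$. This again exceeds $1/2$ for large $\alpha$. Their smoothness and margin conditions, however, concern the difference of the class densities with respect to a fixed reference measure. They therefore restrict the feature distribution as well as the posterior.

We impose the conditions on the posterior, as in [6], and leave the feature distribution otherwise free. Fast rates then disappear. Under the noise conditions of Section 1.2, and for $\gamma>3/2$, the exponent is at most

$$\min\left\{\frac{s(1+\alpha)}{2s(1+\alpha)+d+2\gamma},\ \frac{1+\alpha}{4+2\alpha}\right\}.$$

This is proved in Section 2. Section 3 shows that the exponent is exact if $d=1$, or $s\le1$, or $\alpha=0$, or $s\ge\gamma+d/2$. Section 4 shows that it is not exact in general, even for twice differentiable posteriors.

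### 1.1 The Classification Model

Let $(\theta,\mathbf X)$ take values in $\{\omega_1,\omega_2\}\times R^d$. Put $Y=1$ if $\theta=\omega_1$ and $Y=-1$ otherwise. Let $\mu$ be the distribution of $\mathbf X$, and let $f=p_1-p_2$ be the difference of the posterior probabilities. The Bayes rule $\psi^*$ follows the sign of $f$, and every rule $\psi$ satisfies

$$R(\psi)-R^*=\int|f|\,\mathbf 1(\psi\ne\psi^*)\,d\mu. \tag{1.1}$$

For $s>0$ put $\ell=\lceil s\rceil-1$. The norm $\|u\|_{C^s}$ is the largest of the supremum norms of the derivatives of order at most $\ell$ and the $(s-\ell)$-Hölder constants of those of order $\ell$. Let $B_r$ be the closed ball of radius $r$ about the origin.

Fix $s,L,M>0$ and $\alpha\ge0$. The class $\mathcal P$ consists of all pairs $(\mu,f)$ such that $\mu(B_1)=1$, $f:R^d\to[-1,1]$, $\|f\|_{C^s}\le L$, and

$$\mu(0<|f|\le t)\le Mt^\alpha\qquad\text{for all }t>0. \tag{1.2}$$

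For $\alpha=0$ and $M=1$ the margin condition (1.2) is no restriction.

### 1.2 Learning from Noisy Data

The training set consists of $n$ independent copies of $(\theta,\hat{\mathbf X})$. Here $\hat{\mathbf X}=\mathbf X+\varepsilon$, and $\varepsilon$ has a known distribution and is independent of $(\theta,\mathbf X)$. The pattern to be classified is noise free. We study

$$\mathcal E_n=\inf_{\psi_n}\ \sup_{\mathcal P}\ \{ER(\psi_n)-R^*\}.$$

The Fourier transform of a function or measure $\sigma$ is denoted by $\phi_\sigma$. For some $\gamma>0$, upper bounds use condition (A) and lower bounds use condition (B).

(A) $|\phi_\varepsilon(\xi)|\ge c(1+\|\xi\|)^{-\gamma}$ for all $\xi$.

(B) $\varepsilon$ has a density $p_\varepsilon$ and $|\phi_\varepsilon(\xi)|\le C(1+\|\xi\|)^{-\gamma}$. Moreover, either $\varepsilon$ is bounded, or $p_\varepsilon$ is positive everywhere, is smooth outside a ball, and for some $T$ satisfies

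$$\int_{\|\mathbf x\|>T}\frac{\sup\{|\partial^jp_\varepsilon(\mathbf z)|^2:\ \|\mathbf z-\mathbf x\|\le1,\ |j|\le\lceil\gamma\rceil\}}{\inf\{p_\varepsilon(\mathbf z):\ \|\mathbf z-\mathbf x\|\le1\}}\,d\mathbf x<\infty. \tag{1.3}$$

Both bounds on $\phi_\varepsilon$ follow from the assumption of [1] when $\phi_\varepsilon$ has no zeros. The laws with $\phi_\varepsilon(\xi)=(1+a\|\xi\|^2)^{-\gamma/2}$, $a>0$, satisfy (A) and (B), since all derivatives of $p_\varepsilon$ are $O(p_\varepsilon)$ at infinity. They include Laplace noise. Normal noise satisfies (B) for every $\gamma$.

Throughout we write

$$\beta=\gamma+d/2,\qquad r_n(\kappa)=n^{-\frac{1+\alpha}{2(1+\alpha+\kappa)}}.$$

All bounds are stated for large $n$. The positive constants $c,C$ depend only on the fixed parameters and the noise distribution.

## 2 Limits of Classification with a Noisy Training Set

Without noise, a rare group of patterns can be examined separately from the rest of the sample. With noise it is covered by the displaced patterns of a common group. This leads to the following result.

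**Theorem 1.** *Let* (B) *hold. Then*

(a) $\mathcal E_n\ge c\,r_n(\beta/s)$;

(b) $\mathcal E_n\ge c\,r_n(1)$ *if* $\gamma>3/2$.

*Both bounds hold even if $\mu$ is disclosed to the learner. In* (a), *$\mu$ can be taken to have a density bounded uniformly in $n$, and for $\alpha=0$ a fixed $C^\infty$ density. In* (b), *$f$ can be taken to be one of two fixed $C^\infty$ functions.*

Part (a) excludes fast rates for all $s$ and $\alpha$. For $s=2$ and $\alpha=0$ it gives $n^{-2/(4+d+2\gamma)}$. Hence, under (B), the rate of [1] cannot be improved in the minimax sense. This special case agrees with the exponent in [7].

In part (b) the posterior is known up to a binary choice. With noise-free data such a problem can be solved at the rate $n^{-(1+\alpha)/(2+\alpha)}$, see [9]. The bound $r_n(1)$ is the square root of that rate. The construction resembles the one behind the $n^{-1/4}$ rate for finite mixtures [10].

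For a finite signed measure $\sigma$ put

$$\|\sigma\|_{-\gamma}^2=\int|\phi_\sigma(\xi)|^2(1+\|\xi\|)^{-2\gamma}d\xi.$$

**Lemma 1.** *Under* (B) *there are $\delta\in(0,1/8]$ and a $C^\infty$ probability density $p_0$, supported in $\{2\delta\le\|\mathbf x\|\le1\}$, such that every finite signed measure $\sigma$ on $B_\delta$ satisfies*

$$\int\frac{(\sigma*p_\varepsilon)^2}{p_0*p_\varepsilon}\le C\|\sigma\|_{-\gamma}^2\qquad(0/0=0).$$

**Proof.** We take $p_0$ positive on $\{3\delta\le\|\mathbf x\|\le1/2\}$. Let $\chi$ be a smooth function with values in $[0,1]$, equal to $1$ on $B_\delta$ and to $0$ outside $B_{2\delta}$.

Suppose first that (1.3) holds, and let $\delta=1/8$. On $B_T$ the denominator is continuous and positive, so Parseval's identity bounds this part of the integral. For $\|\mathbf x\|>T$, duality with the Sobolev space $H^\gamma$ gives

$$|\sigma*p_\varepsilon(\mathbf x)|\le C\|\sigma\|_{-\gamma}\,\|\chi\,p_\varepsilon(\mathbf x-\cdot)\|_{H^\gamma}.$$

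Also $p_0*p_\varepsilon(\mathbf x)$ is at least the infimum in (1.3). Thus (1.3) bounds the rest.

Now let $\varepsilon$ be bounded. A smooth partition of unity splits $p_\varepsilon$ into finitely many nonzero pieces $q_k\ge0$ whose supports have diameter at most $1/4$. Each $\phi_{q_k}$ is the convolution of $\phi_\varepsilon$ with a rapidly decreasing function, so it is $O((1+\|\xi\|)^{-\gamma})$.

Choose $\delta$ so that no ball of radius $3\delta$ carries more than half of the mass of any $q_k$. If $\mathbf x\in B_\delta+\operatorname{supp}q_k$, then $\mathbf x-\operatorname{supp}q_k\subset B_{1/2}$. Hence $p_0*q_k\ge c$ on the support of $\sigma*q_k$. By the Cauchy-Schwarz inequality,

$$\frac{(\sigma*p_\varepsilon)^2}{p_0*p_\varepsilon}\le\sum_k\frac{(\sigma*q_k)^2}{p_0*q_k}\le C\sum_k(\sigma*q_k)^2.$$

Parseval's identity completes the proof. ∎

We keep $\delta$, $p_0$ and $\chi$ fixed. A measure $\mu_1$ on $B_\delta$ of mass at most $1/2$ will always be completed to the feature distribution

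$$\mu=\mu_1+(1-\mu_1(B_\delta))\,p_0\,d\mathbf x. \tag{2.1}$$

The next lemma is Assouad's argument [11] in the form we need.

**Lemma 2.** *Let* (B) *hold and let $\kappa>0$. Suppose that for every small $t$ there are $\mu$ as in* (2.1) *and pairs $(\mu,f_e)\in\mathcal P$, $e\in\{-1,1\}^N$, with $|f_e|\le1/2$ and $f_e=0$ outside $B_{2\delta}$. Assume that*

(a) *there are disjoint sets $A_1,\dots,A_N$ and a function $g$ with $f_e=e_kg$ on $A_k$ and $\int_{\cup A_k}|g|\,d\mu\ge ct^{1+\alpha}$;*

(b) *$\|(f_e-f_{e'})\mu_1\|_{-\gamma}\le Ct^{1+\alpha+\kappa}$ whenever $e,e'$ differ in one coordinate.*

*Then $\mathcal E_n\ge c\,r_n(\kappa)$.*

**Proof.** The density of $(Y,\hat{\mathbf X})$ at $Y=y$ is $(\frac{1+yf_e}{2}\mu)*p_\varepsilon\ge\frac18p_0*p_\varepsilon$. By Lemma 1, the $\chi^2$ divergence between neighbouring laws is at most $Ct^{2(1+\alpha+\kappa)}$. Choose $t$ to make this bound equal to $1/(2n)$. By Pinsker's inequality, the laws of the training sets are then within $1/2$ in total variation.

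Let $e,e'$ differ in coordinate $k$. For any fixed rule, the contributions of $A_k$ to (1.1) under $e$ and $e'$ add up to $\int_{A_k}|g|\,d\mu$. For a learning rule their expectations therefore add up to at least half of this. Averaging over $e$ and summing over $k$ gives $\mathcal E_n\ge\frac14\int_{\cup A_k}|g|\,d\mu\ge c\,r_n(\kappa)$. ∎

**Proof of Theorem 1.** In both constructions we first choose $c_1$ so small that $\|f\|_{C^s}\le L$ and $|f|\le1/2$. We then choose $c_2$ so small that (1.2) holds and $\mu_1$ has mass at most $1/2$.

(a) Fix an integer $m>\gamma$ and put

$$v=\sum_{i=0}^m(-1)^i\binom mi\rho(\cdot-i\mathbf z).$$

Here $\rho\ge0$ is a smooth bump, and $\rho,\mathbf z$ are chosen so that the translates have disjoint supports in the interior of $B_1$. The transform $\phi_v$ is rapidly decreasing and is $O(\|\xi\|^m)$ at the origin. Hence $\int|\phi_v|^2\|\xi\|^{-2\gamma}d\xi<\infty$. Let $u$ be smooth, supported in $B_1$, and equal to $(-1)^i$ on the $i$-th support, so that $u|v|=v$.

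Put $h=t^{1/s}$. Take $N\ge ch^{-d}$ disjoint balls $A_k\subset B_\delta$ of radius $h$, with centres $\mathbf a_k$. Define

$$f_e=c_1t\sum_ke_k\,u\Big(\frac{\mathbf x-\mathbf a_k}{h}\Big),\qquad \mu_1=c_2t^\alpha\sum_k\Big|v\Big(\frac{\mathbf x-\mathbf a_k}{h}\Big)\Big|\,d\mathbf x.$$

The mass of $\mu_1$ is of order $c_2t^\alpha$, and $|f_e|=c_1t$ on its support. This gives (1.2) and condition (a) of Lemma 2. A change of variables gives

$$\|(f_e-f_{e'})\mu_1\|_{-\gamma}^2\le Ct^{2+2\alpha}h^{d+2\gamma}=Ct^{2(1+\alpha+\beta/s)},$$

which is condition (b).

When $\alpha=0$ we can instead take $u=v$ and a fixed smooth density for $\mu_1$, constant and positive on $B_{\delta/2}$. The balls are placed in $B_{\delta/2}$, and the same estimates hold.

(b) Write $\mathbf x=(x_1,\mathbf x')$. Let $v$ be an even smooth probability density on $\{1\le|x|\le2\}$. Let $w$ be a smooth probability density on $\{\|\mathbf x'\|\le\delta/2\}$, omitted if $d=1$. Take $N=1$, $A_1=B_\delta$ and

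$$f_\pm=\pm c_1x_1\chi(\mathbf x),\qquad\mu_1=c_2t^{\alpha-1}v(x_1/t)\,w(\mathbf x')\,d\mathbf x.$$

The mass of $\mu_1$ is $c_2t^\alpha$, and $c_1t\le|f_\pm|\le2c_1t$ on its support. Since $\int xv(x)dx=0$, the measure $\sigma=(f_+-f_-)\mu_1$ satisfies

$$|\phi_\sigma(\xi)|\le Ct^{2+\alpha}|\xi_1|\,|\phi_w(\xi')|.$$

For $\gamma>3/2$ the integral $\int\xi_1^2(1+|\xi_1|)^{-2\gamma}d\xi_1$ is finite. Hence $\|\sigma\|_{-\gamma}\le Ct^{2+\alpha}$, and Lemma 2 applies with $\kappa=1$. ∎

It is not essential that $f$ vanishes on the support of $p_0$. If $L$ and $M$ are large enough, one can add $(1-\chi)/4$ to every $f_e$. The lower bounds then hold with $\mu(|f|\le t)$ on the left of (1.2).

## 3 Classification by Minimum Distance

The measures $\mu$ and $f\mu$ need not have densities, so the bias of a kernel estimate cannot be bounded as in [1]. We fit the two measures jointly, following the minimum distance principle [12]. Their Fourier transforms have the unbiased estimates

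$$T_0(\xi)=\frac{\sum_{k=1}^ne^{i\xi\cdot\hat{\mathbf X}_k}}{n\,\phi_\varepsilon(\xi)},\qquad T_1(\xi)=\frac{\sum_{k=1}^nY_ke^{i\xi\cdot\hat{\mathbf X}_k}}{n\,\phi_\varepsilon(\xi)}.$$

Fix an integer $m>\max(2s,\beta)$ and a bandwidth $h\in(0,1/2]$. Let $S_0=B_1$ and $S_j=B_{2^j}\setminus B_{2^{j-1}}$. Define the norm

$$\|T\|_h=\sum_{j\ge0}a_j\|T\|_{L^2(S_j)},\qquad a_j=\min\{2^{-js},\,2^{-jm}h^{s-m}\}.$$

Consider all pairs with $\tilde\mu$ a probability measure on $B_1$, $|\tilde f|\le1$ and $\|\tilde f\|_{C^s}\le L$. Choose one which minimizes

$$\|\phi_{\tilde\mu}-T_0\|_h+\|\phi_{\tilde f\tilde\mu}-T_1\|_h \tag{3.1}$$

to within $1/n$. The normed space is separable, so the choice can be made measurably from a countable set of pairs. The rule $\tilde\psi_n$ follows the sign of $\tilde f$.

**Theorem 2.** *Let* (A) *hold and put $\kappa=\max\{1,\beta/s\}$. Assume at least one of the following:*

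(a) $d=1$; (b) $s\le1$; (c) $\alpha=0$; (d) $s\ge\beta$.

*Then, for a suitable $h=h_n$,*

$$\sup_{\mathcal P}\{ER(\tilde\psi_n)-R^*\}\le C\,r_n(\kappa),$$

*with an additional factor $\log n$ when $s=\beta$.*

In these four cases, under (A) and (B), the order of $\mathcal E_n$ is therefore $r_n(\beta/s)$ for $s<\beta$. It is $r_n(1)$ for $s>\beta$ and $\gamma>3/2$, so further smoothness of the posterior is then useless. A similar borderline occurs, for $s=d=1$, in Wasserstein deconvolution [13]. Case (c) also shows that for $d+2\gamma>4$ the rate of [1] is attainable for every feature distribution on the ball.

For the proof let $\lambda_k(\mathbf x)=\lambda(\mathbf x/h-k)$, $k\in Z^d$, be a smooth partition of unity, with $\lambda\ge0$ supported in $[-1,1]^d$. Put $I_k=hk+[-3h,3h]^d$.

**Lemma 3.** *Let $u$ be supported in $B_2$ with $\|u\|_{C^s}\le C_0$. Let $P_k$ be polynomials of degree less than $m$ such that $|P_k-u|\le C_0h^s$ on $I_k$, and $P_k=0$ if $I_k$ misses $B_2$. Then $U=\sum_k\lambda_kP_k$ satisfies*

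$$\Big|\int U\,d\sigma\Big|\le C\|\phi_\sigma\|_h$$

*for every finite signed measure $\sigma$, where $C$ also depends on $C_0$.*

**Proof.** By Parseval's identity it suffices to show that $\|\phi_U\|_{L^2(S_j)}\le Ca_j$.

The $m$-th differences of $u$ with step $2^{-j}$ along the coordinate axes have $L^2$ norm at most $C2^{-js}$. Hence $\|\phi_u\|_{L^2(S_j)}\le C2^{-js}$. Since $\|U-u\|_{L^2}\le Ch^s$, the claim follows for $2^j\le1/h$.

On the support of $\lambda_l$ write $U=P_l+\sum_k\lambda_k(P_k-P_l)$. Each polynomial $P_k-P_l$ which contributes is $O(h^s)$ on the cube $hl+[-h,h]^d$. Its derivatives of order $i$ are therefore $O(h^{s-i})$ there. The $m$-th derivatives of $P_l$ vanish, so those of $U$ are $O(h^{s-m})$. This proves the claim for $2^j>1/h$. ∎

Taylor polynomials leave an error of order $h^s$ on the whole support of $\mu$. For $s<\beta$ this is too large when $\alpha>0$. The next lemma replaces the absolute error by a relative one.

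**Lemma 4.** *Let $d=1$ or $s\le1$, and let $\|g\|_{C^s},\|F\|_{C^s}\le C_0$. There are constants $K\ge1$ and $C$, depending only on $C_0,s,d$, with the following property. On each cube $I=I_k$, either $|g|\le Kh^s$ throughout, or there are polynomials $P,Q$ of degree at most $\ell$ with*

$$|P-g|,\ |Q-F|\ \le\ \min\{Ch^s,\,|g|/4\}\qquad\text{on }I. \tag{3.2}$$

**Proof.** If $s\le1$, both functions oscillate by at most $Ch^s$ on $I$. It suffices to take their values at the centre, and $K$ large.

Let $d=1$ and $s>1$. Take $K_\ell\ge12C_0$ large, and put $K_j=12^{\ell-j}K_\ell$ and $K=K_0$. Suppose that $\sup_I|g|>Kh^s$. Let $j\le\ell$ be the largest index with $\sup_I|g^{(j)}|>K_jh^{s-j}$. The oscillation of $g^{(j)}$ on $I$ is at most $\frac12K_jh^{s-j}$. This follows from the choice of $j$ if $j<\ell$, and from the Hölder condition if $j=\ell$. Thus $|g^{(j)}|\ge\frac12K_\ell h^{s-j}$ throughout $I$.

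We select interpolation nodes, repetitions being allowed. Put $g_0=g$. For $i=1,\dots,j$, let $x_i$ minimize $|g_{i-1}|$ on $I$, and let $g_i(x)=g[x_1,\dots,x_i,x]$ be the divided difference. Then

$$2|g_{i-1}(x)|\ge|g_{i-1}(x)-g_{i-1}(x_i)|=|x-x_i|\,|g_i(x)|.$$

Since $g_j(x)$ is a value of $g^{(j)}/j!$ on $I$, we obtain

$$|g(x)|\ge\frac{K_\ell}{2^{j+1}j!}\,h^{s-j}\prod_{i\le j}|x-x_i|. \tag{3.3}$$

Choose $x_{j+1},\dots,x_{\ell+1}\in I$ arbitrarily. Let $P,Q$ be the Hermite interpolants of $g,F$ at $x_1,\dots,x_{\ell+1}$. For $u=g$ or $u=F$ the interpolation error equals

$$\big(u[x_1,\dots,x_\ell,x]-u[x_1,\dots,x_\ell,x_{\ell+1}]\big)\prod_{i\le\ell}(x-x_i).$$

The first factor is $O(h^{s-\ell})$. The error is therefore at most $Ch^{s-j}\prod_{i\le j}|x-x_i|$ in absolute value, with $C$ independent of $K_\ell$. For large $K_\ell$, (3.3) gives (3.2). ∎

**Proof of Theorem 2.** Put

$$D=\|\phi_\mu-\phi_{\tilde\mu}\|_h+\|\phi_{f\mu}-\phi_{\tilde f\tilde\mu}\|_h.$$

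By the triangle inequality, $D$ is at most $1/n$ plus twice the value of (3.1) at the true pair. By (A), the variances of $T_0(\xi)$ and $T_1(\xi)$ are at most $C(1+\|\xi\|)^{2\gamma}/n$. Hence

$$ED\le\frac C{\sqrt n}\sum_ja_j2^{j\beta}\le\frac C{\sqrt n}\times\begin{cases}h^{s-\beta},&s<\beta,\\ \log(1/h),&s=\beta,\\ 1,&s>\beta.\end{cases} \tag{3.4}$$

Let $g$ and $F$ be the functions $f-\tilde f$ and $(f+\tilde f)/2$, each multiplied by a fixed smooth cutoff equal to $1$ on $B_1$ and supported in $B_2$. Given polynomials $P_k,Q_k$, put $U=\sum\lambda_kP_k$ and $V=\sum\lambda_kP_kQ_k$. On $B_1$ we have $f=F+g/2$ and $\tilde f=F-g/2$. Therefore

$$\begin{aligned}\int U\,d(f\mu-\tilde f\tilde\mu)-\int V\,d(\mu-\tilde\mu)&=\frac12\int Ug\,d(\mu+\tilde\mu)+\int(UF-V)\,d(\mu-\tilde\mu)\\&\ge\int\sum_k\lambda_k\Big(\frac{P_kg}2-|P_k||F-Q_k|\Big)d(\mu+\tilde\mu).\end{aligned} \tag{3.5}$$

We make two choices of polynomials of degree at most $\ell$. In both, $P_k$ and $P_kQ_k$ are within $Ch^s$ of $g$ and $gF$ on $I_k$, and vanish if $I_k$ misses $B_2$. By Lemma 3 the left side of (3.5) is then at most $CD$.

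First take the Taylor polynomials of $g$ and $F$ at $hk$. Each bracket in (3.5) is at least $g^2/4-Ch^{2s}$ on $I_k$. Thus, for all $d$ and $s$,

$$\int g^2d\mu\le C(D+h^{2s}). \tag{3.6}$$

In cases (a) and (b), take the polynomials of Lemma 4, with $P_k=Q_k=0$ when $|g|\le Kh^s$ throughout $I_k$. For these cubes the bracket is zero. For the others it is at least $3g^2/16$, by (3.2). A point with $|g|>Kh^s$ lies only in cubes of the second kind. Thus

$$\int g^2\,\mathbf 1(|g|>Kh^s)\,d\mu\le CD. \tag{3.7}$$

At points of $B_1$ where $\tilde\psi_n\ne\psi^*$ we have $|f|\le|g|$. By (1.1) and (1.2), for every $t>0$,

$$R(\tilde\psi_n)-R^*\le Mt^{1+\alpha}+\frac1t\int g^2\,\mathbf 1(|g|>t)\,d\mu. \tag{3.8}$$

Choose $t=n^{-1/(2(1+\alpha+\kappa))}$, so that $t^{1+\alpha}=n^{-1/2}t^{-\kappa}=r_n(\kappa)$.

If $s<\beta$ and (a) or (b) holds, take $h=(t/K)^{1/s}$. Then $ED/t\le Cr_n(\kappa)$ by (3.4), and (3.7), (3.8) give the result. If $s<\beta$ and $\alpha=0$, take $h=t^{1/s}$ and use (3.6). The additional term is $h^{2s}/t=r_n(\kappa)$. If $s\ge\beta$, take $h=n^{-1/(4s)}$. Then (3.4) and (3.6) give $E\int g^2d\mu\le Cn^{-1/2}$, with a factor $\log n$ for $s=\beta$, and (3.8) completes the proof. ∎

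## 4 Classification with Several Features and a Large Margin Exponent

It remains to consider $d\ge2$, $1<s<\beta$ and $\alpha>0$. Lemma 4 works on the line because a polynomial can be made to share the few zeros of $g$. In the plane these zeros form a curve, which may be no smoother than $g$. A much smoother function which changes sign on such a curve must be flat along it. This produces a further lower bound.

**Theorem 3.** *Let* (B) *hold, $d\ge2$ and $1<s<\gamma-1$. For every $\kappa\in(0,\gamma-s)$ there is $\alpha_0=\alpha_0(s,\gamma,\kappa)$ such that for all $\alpha\ge\alpha_0$,*

$$\mathcal E_n\ge c\,r_n(\kappa).$$

For twice differentiable posteriors and $\gamma>4+d/2$ we have $\gamma-2>\beta/2$. The conclusion of Theorem 2 is then false for large $\alpha$, in every dimension $d\ge2$.

On the other hand, under (A), Theorem 2 with $s=1$ gives $\mathcal E_n\le Cr_n(\gamma+d/2)$. With one feature, smoothness $s$ divides the quantity $\gamma+d/2$ by $s$. With two or more features it can, in the limit of large $\alpha$, subtract at most $s+d/2$ from it.

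**Proof.** It suffices to construct the measures for $d=2$. For $d>2$ we multiply them by a fixed smooth probability density on the ball of radius $\delta/2$ in the other coordinates. This increases $\|\cdot\|_{-\gamma}$ by at most a constant factor. We write $(x,y)$ for the first two coordinates.

*Step 1: the construction.* Put $j=\lceil\gamma-s\rceil-1$, so that $1\le j<\gamma-s\le j+1$. Choose $\gamma'$ with

$$\max\{j-1+s,\ \gamma-s\}<\gamma'<\gamma-1.$$

Set $s'=\gamma'-j+1>s$, $a=\min\{1,s'-s\}$ and $A=(s'+s+1)/a$. Define $\tau\in(0,1)$ by $\kappa=(1-\tau)(\gamma-s)$. For small $t$ put

$$r=t^{1-\tau},\qquad h_0=r^\gamma,\qquad h_i=h_{i-1}^A\ \ (1\le i\le j),\qquad\zeta=h_j^{s+1}.$$

Let $\alpha\ge\alpha_0=2\gamma A^j(s+1)/\tau$. Then

$$(t/r)^\alpha\le\zeta^2. \tag{4.1}$$

The functions $z_0=0$ and $z_i(x)=\sum_{l=1}^ih_l^s\cos(x/h_l)$ have $C^s$ norms bounded uniformly in $t$. Define

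$$f_\pm=c_1\chi\cdot\Big[(y-r)\pm\frac tr\,(y-z_j(x))\Big],\qquad\mu_1=c_2\,(t^\alpha\delta_{(0,r)}+\nu).$$

Here $\delta_{(0,r)}$ is a unit point mass. The nonnegative measure $\nu$ has mass at most $r^\alpha$ and is carried by the two curves

$$y=z_j(x)\pm\zeta,\qquad|x|\le\delta/4.$$

Both $z_j$ and $\zeta$ are $o(r)$. Hence $f_\pm=\pm c_1t(1+o(1))$ at $(0,r)$, and $|f_\pm|\ge c_1r/2$ on the curves. For small $c_1,c_2$, both pairs belong to $\mathcal P$ whatever the choice of $\nu$. Condition (a) of Lemma 2 holds with $A_1=\{x=0,\ y=r\}$.

Consider the convex set

$$\mathcal S=\{(y-z_j(x))\,(t^\alpha\delta_{(0,r)}+\nu):\ \nu\text{ as above}\},\qquad\Delta=\inf_{\sigma\in\mathcal S}\|\sigma\|_{-\gamma}.$$

We shall show that

$$\Delta\le Ct^\alpha r^{1+\gamma-s}. \tag{4.2}$$

Some $\nu$ then gives $\|(f_+-f_-)\mu_1\|_{-\gamma}\le Ct^{1+\alpha}r^{\gamma-s}=Ct^{1+\alpha+\kappa}$, and Lemma 2 proves the theorem.

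*Step 2: duality.* Assume $\Delta>0$. Separation in Hilbert space gives a real function $\Phi$ with $\|\Phi\|_{H^\gamma}\le C$ and $\int\Phi\,d\sigma\ge\Delta$ for all $\sigma\in\mathcal S$. By the Sobolev embedding in the plane, $\|\Phi\|_{C^{\gamma'}}\le C$. Taking $\nu=0$ gives

$$\Delta\le Ct^\alpha r\,|\Phi(0,r)|. \tag{4.3}$$

Next let $\nu$ be a point mass of size $r^\alpha$ on either curve. Using (4.1), we get

$$\pm\Phi(x,z_j(x)\pm\zeta)\ge-C(t/r)^\alpha/\zeta\ge-C\zeta.$$

Since $\Phi$ is Lipschitz, $|\Phi(x,z_j(x))|\le C\zeta$ for $|x|\le\delta/4$.

*Step 3: each oscillation makes one more derivative small.* We prove by downward induction on $i=j,\dots,0$ that

$$|\partial_y^l\Phi(x,z_i(x))|\le Ch_i^{s+1}\qquad\text{for }0\le l\le j-i,\quad|x|\le2^{i-j}\delta/4. \tag{4.4}$$

The case $i=j$ is Step 2. Assume (4.4) for some $i\ge1$. Put $h=h_i$ and $u=\partial_y^l\Phi$, where $l\le j-i$. Then $\|u\|_{C^{s'}}\le C$. Let

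$$U(x)=u(x,z_{i-1}(x)),\qquad V(x)=\partial_yu(x,z_{i-1}(x)).$$

We must bound $U$ and $V$ on the interval of half the length. By (4.4), $|U|\le Ch^s$.

The functions $\partial_yu$ and $V$ are $a$-Hölder with bounded constants. The function $x\mapsto U(h_{i-1}x)$ has bounded $C^{s'}$ norm, because each derivative of $x\mapsto z_{i-1}(h_{i-1}x)$ is bounded.

Take $x_0\in2\pi hZ$ within $2\pi h$ of the smaller interval. Put $x_k=x_0+k\pi h$ for $0\le k\le q=\lceil s'\rceil$. For small $t$ these points lie in the interval of (4.4). Since $z_i(x_k)=z_{i-1}(x_k)+(-1)^kh^s$, we have

$$u(x_k,z_i(x_k))=U(x_k)+(-1)^kh^sV(x_0)+O(h^{s+a}).$$

The left side is $O(h^{s+1})$. Multiply by $(-1)^k\binom qk$ and sum over $k$. The terms in $U$ form a $q$-th difference, which is $O((h/h_{i-1})^{s'})$. Therefore

$$2^qh^s|V(x_0)|\le C\big(h^{s+a}+(h/h_{i-1})^{s'}\big).$$

By the Hölder continuity of $V$, on the whole smaller interval

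$$|U|+|V|\le Ch^ah_{i-1}^{-s'}=Ch_{i-1}^{s+1}.$$

This completes the induction.

*Step 4: conclusion.* For $i=0$, (4.4) gives $|\partial_y^l\Phi(0,0)|\le Cr^\gamma$ for all $l\le j$. By Taylor's formula,

$$|\Phi(0,r)|\le C\big(r^\gamma+r^{\min\{j+1,\gamma'\}}\big)\le Cr^{\gamma-s}.$$

Together with (4.3) this proves (4.2). ∎

## 5 Concluding Remarks

For noise satisfying (B), smoothness of the posterior and a margin condition do not give fast rates unless the feature distribution is restricted further. An upper bound on its density does not suffice, and neither does knowing it exactly.

Under (A) and (B), the exact order of the minimax risk remains open in three cases:

- for $d\ge2$, $1<s<\beta$ and $\alpha>0$, where Theorem 3 shows that a different formula is sometimes needed;
- for $s>\beta$ and $\gamma\le3/2$;
- at $s=\beta$, where our bounds differ by a logarithm.

We have not determined the optimal logarithmic rates for normal noise. The rule of Section 3 uses the smoothness and margin parameters, and its data-driven choice and efficient computation also remain to be studied.
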